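\documentclass[10pt]{article}
\usepackage{times,amsmath,amsthm,amsfonts,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\dsf}{\mathrm{DSF}}
\newcommand{\rni}{\mathrm{RNI}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Exact Bounds for Digit Serial Methods with Applications to Division and Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Proxy Theorem of Ferguson, Bingham, Erk\"ok, Harrison and Leslie-Hurd bounds the scaled errors and the digits of a digit serial method that computes a real number $V$. Under the same hypotheses we determine the exact worst case, for every $V$ and every step. It can stay bounded while their bound grows doubly exponentially.

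We then let $V$ range over an interval, and allow biased digit selection and one-sided errors. The worst case can be computed exactly, at a cost polynomial in the number of steps, when the scaled errors are bounded and the specification is independent of $V$ and described by finitely many intervals. With Lipschitz dependence on $V$ the problem is NP-hard, but it can be solved up to a change $\epsilon$ in the rounding tolerance at a cost polynomial in $1/\epsilon$. For division with constant radix $\beta$, unbiased rounding tolerance below $1$ and relative reciprocal error at most $1/\beta$, we give the worst case over all steps in closed form. For square root with constant radix, tolerance below $1$ and a sufficiently accurate reciprocal root, biasing one digit lowers the error bound by an amount that does not vanish as the radix grows.
\end{abstract}

\section{Introduction}

A digit serial method (DSM) approximates a real number $V$ by producing one integer digit per step, most significant first. The scaled error left after step $i$ is the \emph{tail} $T_i$. The tail is not available to the algorithm, so the next digit is obtained by rounding a multiple of an approximation to it, called a \emph{proxy}.

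Ferguson, Bingham, Erk\"ok, Harrison and Leslie-Hurd~\cite{F} bound the tails and digits in terms of the accuracy of the proxy and of the rounding. Their Proxy Theorem treats a fixed $V$, and its Corollary treats an interval of values. They test the sharpness of their digit bounds by numerical search, and they leave aside biased rounding and one-sided approximations.

The contribution of this paper is to replace these upper bounds by the true worst case. Throughout, the worst case is taken over real inputs and over all proxies and digit selection functions that meet the specification. A particular circuit may do better. The major results are as follows.
\begin{itemize}
\item The Exact Proxy Theorem~\ref{thm:exact} has the hypotheses of the Proxy Theorem. It identifies all possible tails and the largest possible proxy and digit. Corollary~\ref{cor:gap} gives a DSM whose tails never exceed $5/4$, although the bound of~\cite{F} does not even prove convergence.
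\item For an interval of inputs and a known crude tail bound, Theorem~\ref{thm:free} computes the exact worst case when the specification is independent of $V$ and is given by finitely many intervals. For Lipschitz specifications, Theorem~\ref{thm:lip} computes valid bounds that are attained once the rounding tolerance is increased by $\epsilon$. Theorem~\ref{thm:hard} shows that the case $\epsilon=0$ is NP-hard. Bias and one-sided errors are allowed.
\item For constant radix and the parameter ranges stated there, Theorem~\ref{thm:div} gives the worst case for division in closed form, and Theorem~\ref{thm:sqrt} gives its high-radix limit for square root.
\end{itemize}
For the unbiased high-radix examples of~\cite{F} the possible gain is small. We prove that thirteen of the sixteen digit bounds tabulated there are exact, and that the other three are too large by one. Larger gains occur at low radix, and for square root with bias.

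The closest earlier work is~\cite{F}, and we know of no later sharpening of it. Bounding a remainder by an invariant interval goes back to Robertson~\cite{R}; see~\cite{EL}. High-radix selection by rounding is analyzed in~\cite{ELM,LM}. The upper bounds in Theorem~\ref{thm:div} use these classical arguments, and what is added is that the resulting values are attained. Kornerup~\cite{K} and Russinoff~\cite{Ru} study a different sharpness question, the existence of SRT selection tables for a prescribed digit set. The interval count in Theorem~\ref{thm:free} resembles the one of Deppert, Jansen and Klein~\cite{DJK} for congruences with harmonic moduli. Theorem~\ref{thm:lip} uses the ideas of Markov partitions and shadowing~\cite{B}, and its guarantee is of the kind studied in~\cite{GAC}. Hardness results for bounded-time reachability in piecewise affine systems appear in~\cite{BBGP}.

\section{Basic DSM}

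We keep the notation of~\cite{F}. The radices $\beta_1,\beta_2,\ldots$ are integers, each at least $2$, and $B_i\equiv\beta_1\cdots\beta_i$ with $B_0\equiv1$. Given $V\ge0$, a DSM with proxies $T_i^p$ computes
\[
T_0=V,\qquad v_{i+1}=\dsf_{i+1}(\beta_{i+1}T_i^p),\qquad T_{i+1}=\beta_{i+1}T_i-v_{i+1}.
\]
The estimate $H_i\equiv\sum_{j\le i}v_j/B_j$ satisfies $V=H_i+T_i/B_i$.

\lead{Digit selection} We add a bias to the rounding model.

\begin{defn}
For a \emph{tolerance} $\Omega\ge1/2$ and a \emph{bias} $\delta\in\reals$, $\rni(\Omega,\delta)$ is the set of functions $\dsf:\reals\to\ints$ with $|\dsf(z)-z-\delta|\le\Omega$ for all $z$.
\end{defn}

\begin{defn}
A \emph{design} consists of radices $\beta_i$, tolerances $\Omega_i$, biases $\delta_i$, and nonempty compact intervals $P_i(V,t)$ of permitted proxies. A \emph{run} is an execution with any $\dsf_i\in\rni(\Omega_i,\delta_i)$ and any $T_i^p\in P_i(V,T_i)$. The \emph{windows} of the design are the intervals
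\[
W_i(V,t)\equiv\beta_{i+1}\bigl(t-P_i(V,t)\bigr)-\delta_{i+1}+[-\Omega_{i+1},\Omega_{i+1}].
\]
\end{defn}

Every family of compact intervals of length at least $1$ is the family of windows of a design with tolerance $1/2$.

\begin{lem}\label{lem:run}
Numbers $T_0=V,T_1,T_2,\ldots$ are the tails of a run if and only if
\[
\forall i:\quad T_{i+1}\in(B_{i+1}V+\ints)\cap W_i(V,T_i).
\]
\end{lem}
\begin{proof}
The conditions $T_i\in B_iV+\ints$ say that all the numbers $v_{i+1}=\beta_{i+1}T_i-T_{i+1}$ are integers. For any $p$,
\[
T_{i+1}=\beta_{i+1}(T_i-p)-\delta_{i+1}-(v_{i+1}-\beta_{i+1}p-\delta_{i+1}).
\]
So $T_{i+1}\in W_i(V,T_i)$ exactly when $|v_{i+1}-\beta_{i+1}p-\delta_{i+1}|\le\Omega_{i+1}$ for some $p\in P_i(V,T_i)$. This holds on every run. Conversely, if it holds, take $T_i^p=p$. Let $\dsf_{i+1}$ send $\beta_{i+1}p$ to $v_{i+1}$, and every other $z$ to $\lfloor z+\delta_{i+1}+1/2\rfloor$.
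\end{proof}

The intersection in the lemma is never empty, so a finite run can always be continued.

\lead{On-the-fly technique} When the radices are powers of two and $|v_i|<\beta_i$ for all $i\ge2$, the digits can be accumulated without carry propagation by the simplest form of on-the-fly conversion~\cite{ELfly,F}. We call these inequalities the \emph{on-the-fly condition}.

\section{DSM Using a Proxy}\label{sec:proxy}

The hypotheses of the Proxy Theorem describe the designs with all biases zero and
\begin{equation}\label{eq:rel}
P_i(V,t)=\{(1+\psi)t:\ |\psi|\le\Psi_i(V,|t|)\},
\end{equation}
where $\Psi_i\ge0$ is non-decreasing in its second argument. Put
\[
F_i(x)\equiv\beta_{i+1}\Psi_i(V,x)\,x+\Omega_{i+1}.
\]
That theorem~\cite[Theorem 5.1]{F} states that $|T_i|\le\tau_i$ and $|T_i^p|\le\tau_i^p$, where
\[
\tau_0\equiv V,\qquad\tau_{i+1}\equiv F_i(\tau_i),\qquad\tau_i^p\equiv(1+\Psi_i(V,\tau_i))\tau_i.
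\]
Its proof does not use the fact that digits are integers. Using that fact gives the exact answer. We write $\{x\}\equiv x-\lfloor x\rfloor$.

\begin{thm}[Exact Proxy Theorem]\label{thm:exact}
Fix $V\ge0$ and an unbiased design of the form~\eqref{eq:rel}. Define $\rho_0\equiv V$ and
\begin{align*}
\rho_{i+1}&\equiv F_i(\rho_i)-\min\bigl(\{F_i(\rho_i)-B_{i+1}V\},\ \{F_i(\rho_i)+B_{i+1}V\}\bigr),\\
\rho_i^p&\equiv(1+\Psi_i(V,\rho_i))\rho_i.
\end{align*}
\begin{enumerate}
\item[(a)] For $i\ge1$, the set of values of $T_i$ over all runs is $(B_iV+\ints)\cap[-\rho_i,\rho_i]$. A single run has $|T_i|=\rho_i$ for every $i$.
\item[(b)] For $i\ge0$, the maxima over all runs are
\[
\max|T_i^p|=\rho_i^p,\qquad\max|v_{i+1}|=\lfloor\beta_{i+1}\rho_i^p+\Omega_{i+1}\rfloor.
\]
\item[(c)] For $i\ge0$, $\rho_i\le\tau_i$ and $\rho_i^p\le\tau_i^p$.
\end{enumerate}
\end{thm}
\begin{proof}
The window at $t$ is $[-F_i(|t|),F_i(|t|)]$, and $F_i$ is non-decreasing. Suppose that $\max|T_i|=\rho_i$, as is true for $i=0$, and put $r\equiv F_i(\rho_i)$. Every window that occurs at step $i$ lies in $[-r,r]$, and it equals $[-r,r]$ when $|T_i|=\rho_i$. By Lemma~\ref{lem:run}, the set of values of $T_{i+1}$ is therefore
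\[
S\equiv(B_{i+1}V+\ints)\cap[-r,r],
\]
and any run with $|T_i|=\rho_i$ can be continued to any point of $S$. Since $r\ge1/2$, the set $S$ is nonempty. Its largest element is $r-\{r-B_{i+1}V\}$ and its smallest is $-r+\{r+B_{i+1}V\}$. Hence $\max|T_{i+1}|=\rho_{i+1}$, and (a) follows by induction.

The upper bounds in (b) follow from (a), the monotonicity of $\Psi_i$, and the integrality of $v_{i+1}$. To attain them, take $|T_i|=\rho_i$ and $\psi=\Psi_i(V,\rho_i)$, and put $z\equiv\beta_{i+1}T_i^p$. The integer $\lfloor|z|+\Omega_{i+1}\rfloor$ differs from $|z|$ by at most $\Omega_{i+1}$, because $\Omega_{i+1}\ge1/2$. Given the sign of $z$, it is thus a permitted value of $\dsf_{i+1}(z)$.

For (c), if $\rho_i\le\tau_i$ then $\rho_i^p\le\tau_i^p$ and $\rho_{i+1}\le F_i(\rho_i)\le\tau_{i+1}$.
\end{proof}

Each correction in the recurrence is less than $1$, but their combined effect can be unbounded, even uniformly in $V$.

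\begin{cor}\label{cor:gap}
Let $\beta_i=2$, $\Omega_i=1/2$ and $\Psi_i(V,x)=9x/32$ for all $i$. For every $V\in[0,1]$ we have $\rho_i\le5/4$ for all $i$, while $\tau_i$ grows doubly exponentially. In particular $H_i\to V$, although $\tau_i/B_i\to\infty$.
\end{cor}
\begin{proof}
Here $F_i(x)=F(x)=1/2+9x^2/16\ge x+1/18$, so $\tau_i\to\infty$. The inequality $\frac9{16}\tau_{i+1}\ge(\frac9{16}\tau_i)^2$ then gives doubly exponential growth.

Suppose that $x\equiv\rho_i\le5/4<y\equiv\rho_{i+1}$. Then $y\le F(5/4)<3/2$, and $F(x)>5/4$ forces $x>9/8$. By Theorem~\ref{thm:exact}(a), $y$ is congruent to $2x$ or $-2x$ modulo $1$. Since $2x\in(9/4,5/2]$, the only possibility is $y=2x-1$. But the convex function $F(x)-(2x-1)$ is negative at both $9/8$ and $5/4$. This contradicts $y\le F(x)$.
\end{proof}

\section{DSM over a Range of Inputs}

Now let $V$ range over $[a,b]$, where $0\le a<b\le1$. For $a>0$, and under a posynomial hypothesis on $\Psi_i$, Corollary~5.3 of~\cite{F} bounds $\tau_i$ by the larger of its values at $a$ and $b$. The exact bound $\rho_i$ oscillates with $V$, so a different method is needed. Listing all digit strings of length $n$ would take at least about $(b-a)B_n$ steps.

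In this section the design is arbitrary. Fix $n$ and an integer $\Theta$ such that $|T_i|<\Theta$ for $i\le n$ on all runs considered. For designs of the form~\eqref{eq:rel}, any uniform bound on the $\tau_i$ supplies $\Theta$.

\begin{thm}\label{thm:free}
Suppose that the windows do not depend on $V$. Suppose also that, for each $i<n$, the sets
\[
C_{i,v}\equiv\{t\in[-\Theta,\Theta]:\ \beta_{i+1}t-v\in W_i(t)\},\qquad v\in\ints,
\]
are given as unions of closed intervals, at most $D$ in total. Then for $i\le n$ the set $\mathcal T_i$ of values of $T_i$ is a union of at most $2\Theta(1+iD)$ closed intervals. These sets, and the sets of values of $v_1,\ldots,v_n$, can be computed with $O(n^2D^2\Theta\log(2nD\Theta))$ arithmetic operations and comparisons.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:run}, $\mathcal T_0=[a,b]$ and
\[
\mathcal T_{i+1}=\bigcup_v\bigl(\beta_{i+1}(\mathcal T_i\cap C_{i,v})-v\bigr).
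\]
The digit $v$ occurs at step $i+1$ exactly when its term is nonempty.

Let $E_i$ be the set of residues modulo $1$ of the left endpoints of the components of $\mathcal T_i$. Every left endpoint in $\mathcal T_{i+1}$ has the form $\beta_{i+1}x-v$, where $x$ is a left endpoint in $\mathcal T_i$ or a left endpoint of one of the $D$ given intervals. Since $\beta_{i+1}$ and $v$ are integers, its residue depends only on the residue of $x$. Thus $|E_{i+1}|\le|E_i|+D$, and so $|E_i|\le1+iD$. Each residue has at most $2\Theta$ representatives in $(-\Theta,\Theta)$, which proves the count. Each of the $n$ steps forms, sorts and merges $O(nD^2\Theta)$ intervals.
\end{proof}

For example, take~\eqref{eq:rel} with $\Psi_i$ equal to a constant $\Sigma<1$. The functions $t\pm\Sigma|t|$ are increasing, so each $C_{i,v}$ is an interval. At most $4\beta_{i+1}\Theta+2\Omega_{i+1}+1$ of them are nonempty.

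We next allow the windows to depend on $V$. We also let the proxies depend on a parameter $\sigma$, such as a table error, which is unknown but stays fixed during a run. It ranges over an interval $[\sigma_0,\sigma_1]$ of length at most $1$. Let $\mathcal O(\epsilon)$ be the set of tuples $(v_1,\ldots,v_n,T_n)$ over all $V$, all $\sigma$ and all runs, when every tolerance is increased by $\epsilon$.

\begin{thm}\label{thm:lip}
Suppose that, for $i<n$ and $|t|\le\Theta$, the endpoints of $W_i(V,\sigma,t)$ are $K$-Lipschitz in the maximum norm. Let $M$ be a positive integer with $Ma,Mb\in\ints$. Then there is a set $\widehat{\mathcal O}_M$ with
\[
\mathcal O(0)\subseteq\widehat{\mathcal O}_M\subseteq\mathcal O\bigl((2K+1)/M\bigr)
\]
on which the extreme values of all coordinates can be computed with $O(n\Theta^2M^4)$ arithmetic operations, comparisons, floors and window evaluations. As $M\to\infty$, the resulting bounds on $T_n$ converge to the exact ones. The resulting digit bounds are exact for all large $M$.
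\end{thm}
\begin{proof}
Let $G_k\equiv[k/M,(k+1)/M]$ for $-\Theta M\le k<\Theta M$. We build a graph for each $G_{k_0}\subseteq[a,b]$ and each $\hat\sigma\in(\sigma_0+\ints/M)\cap[\sigma_0,\sigma_1]$. It has an edge with label $v\in\ints$ from $(i,k)$ to $(i+1,k')$ when
\[
G_{k'}\subseteq\beta_{i+1}G_k-v\quad\text{and}\quad
\operatorname{dist}\bigl(G_{k'},W_i(k_0/M,\hat\sigma,k/M)\bigr)\le K/M.
\]
A tuple belongs to $\widehat{\mathcal O}_M$ if, in one of these graphs, its digits label a path from $(0,k_0)$ to a node $(n,k_n)$ with $T_n\in G_{k_n}$.

The first edge condition reads $0\le k'-\beta_{i+1}k+Mv<\beta_{i+1}$. So the labels joining two nodes form a range of integers that is found in $O(1)$ operations. There are $O(M^2)$ graphs, each with $O(n\Theta^2M^2)$ pairs of nodes in consecutive layers. A forward and a backward pass find the edges on complete paths, which gives the stated cost.

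Given a run with $V<b$, put $k_i\equiv\lfloor MT_i\rfloor$. If $V=b$, put $k_i\equiv\lceil MT_i\rceil-1$ instead. In either case $T_{i+1}=\beta_{i+1}T_i-v_{i+1}$ implies the first edge condition. If $\hat\sigma$ is within $1/M$ of $\sigma$, the Lipschitz bound implies the second. This proves the first inclusion.

Conversely, take a path and a point $T_n\in G_{k_n}$. Work backwards, putting $T_i\equiv(T_{i+1}+v_{i+1})/\beta_{i+1}$. The first edge condition gives $T_i\in G_{k_i}$ for every $i$, so $V\equiv T_0\in[a,b]$. The second puts $T_{i+1}$ within $(K+1)/M$ of $W_i(k_0/M,\hat\sigma,k_i/M)$, and hence within $(2K+1)/M$ of $W_i(V,\hat\sigma,T_i)$. Lemma~\ref{lem:run} gives the second inclusion.

The runs just constructed have $|T_i|\le\Theta$, so they use only finitely many digit strings. Any sequence of them with $M\to\infty$ has a subsequence on which the digits are constant and $(V,\hat\sigma)$ converges. By continuity of the windows, its limit is a run with the original tolerances. This proves the last two assertions.
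\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm is exact for all Lipschitz designs.

\begin{thm}\label{thm:hard}
It is NP-hard to decide whether $\max T_n=3$ over all runs with $V\in[0,1]$. This holds for designs with all radices $4$ and windows $[0,U_i(V,t)]\subseteq[0,3]$, where each $U_i$ is $45$-Lipschitz on $[0,1]\times[-4,4]$ and is given by a formula in rational constants, $+$, $-$, $\times$, $\max$ and $\min$.
\end{thm}
\begin{proof}
Manders and Adleman~\cite{MA} proved that it is NP-complete to decide, for positive integers $A_1,A_2,A_3$ written in binary, whether $A_1x^2+A_2y=A_3$ has a solution in natural numbers. Take the least $N=4^k\ge16\max_jA_j$ and put $n\equiv2k$. Define
\begin{align*}
p(V,t)&\equiv A_1(NV-t)^2+A_2Nt-A_3,\\
U_i&\equiv1\qquad(i<k),\\
U_k&\equiv\max\bigl(1,\ 4t+2-48\max(0,t-\tfrac1{16})-|p(V,t)|/N^3\bigr),\\
U_i&\equiv\min\bigl(3,\max(1,3t-3)\bigr)\qquad(k<i<n).
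\end{align*}
The function $p/N^3$ is $1$-Lipschitz on the stated domain, so these windows have the required form.

A solution $(x,y)$ has $x,y\le N/16$. Put $V\equiv x/N+y/N^2$. Take $T_i=\{4^iV\}$ for $i\le k$, then $T_i=2+\{4^iV\}$ for $k<i<n$, and $T_n=3$. Since $T_k=y/N\le1/16$ and $p(V,T_k)=0$, Lemma~\ref{lem:run} shows that this is a run.

Conversely, let $T_n=3$ and put $t\equiv T_k\in[0,1]$. For $i>k$, the inequality $T_i\le4/3$ implies $T_{i+1}\le1$. Hence $U_k\ge T_{k+1}>4/3$, which forces $t<1/12$. Now $T_{k+1}\in4t+\ints$ and $T_{k+1}>4t+1$, so $U_k\ge4t+2$. Therefore $p(V,t)=0$. The number $x\equiv NV-t$ is an integer. So is $y\equiv Nt\ge0$, because it is congruent to $T_n$ modulo $1$. Thus $(|x|,y)$ is a solution.
\end{proof}

\section{DSM for Division}

The division algorithm of~\cite{F} scales the quotient $V=X/Y$ into $[1/4,1]$. It forms the proxy by multiplying the partial remainder $YT_i$ by an approximate reciprocal $(1+\sigma)/Y$. Hence $T_i^p=(1+\sigma)T_i$, with the same $\sigma$ at every step. For fixed $\sigma$, Theorem~\ref{thm:free} gives the exact worst case at each step for any radices. For constant radix, the worst case over all steps has a closed form.

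\begin{thm}\label{thm:div}
Let all radices equal $\beta$, all tolerances equal $\Omega\in[1/2,1)$, and all biases equal zero. Let $s\equiv|\sigma|\le1/\beta$ and $y_m\equiv(\Omega+sm)/(1+\sigma)$. Let $\theta$ be the supremum of $|T_i|$ over $i\ge1$ and all runs with $V\in[1/4,1]$.
\begin{enumerate}
\item[(a)] If $\sigma\ge0$, then $\theta=y_m$ with
\[
m=\max\left(\lfloor\beta(1+s)+\Omega\rfloor,\ \left\lfloor\frac{(\beta+1)\Omega-1}{1-\beta s}\right\rfloor+1\right).
\]
\item[(b)] If $\sigma<0$ and $\Omega+(\beta-1)s\le1$, then $\theta=\min(1,y_{\beta-1})$.
\item[(c)] If $\sigma<0$ and $\Omega+(\beta-1)s>1$, then $\theta=y_m$ with
\[
m=\left\lceil\frac{(\beta-1)(\Omega-s)}{1-\beta s}\right\rceil-1.
\]
\end{enumerate}
In (a) and (c), read $\theta=\infty$ when $\beta s=1$. A finite $\theta$ is attained, and the largest $|v_i|$ with $i\ge2$ is then $\lfloor\beta(1+\sigma)\theta+\Omega\rfloor$. On each side of $\sigma=0$, the value $\theta$ is non-decreasing in $s$.
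\end{thm}
\begin{proof}
Put $c\equiv1+\sigma$. Write $t\to t'$ when the tail $t'$ can follow the tail $t$. This means that $v=\beta t-t'$ is an integer and
\begin{equation}\label{eq:step}
|c\beta t-v|=|ct'+\sigma v|\le\Omega.
\end{equation}
The relation is unchanged when both $t$ and $t'$ are negated.

\emph{Case (a).} Put $d\equiv\lfloor c\beta+\Omega\rfloor$, $x_v\equiv(v-\Omega)/(c\beta)$, and
\[
\Delta_v\equiv y_v-x_{v+1}=\frac{(\beta+1)\Omega-1-(1-\beta s)v}{c\beta}.
\]
The sequence $\Delta_v$ is non-increasing, and $\Delta_v<\Omega/c$ for $v\ge0$. Also $\beta x_v-v=-y_v$, so $x_v\to-y_v$.

Let $\beta s<1$. Then $m$ is the least $v\ge d$ with $\Delta_v<0$. We have $|v_1|\le d\le m$. By~\eqref{eq:step}, $|v_i|\le m$ implies $|T_i|\le y_m<x_{m+1}$, which implies $|v_{i+1}|\le m$. Hence $\theta\le y_m$. If $m=d$, this bound is attained in one step from $V=x_d\in(1/2,1]$.

It remains to reach modulus $y_m$ whenever $m>d$ and $\Delta_{m-1}\ge0$. This also settles $\beta s=1$, where $\Delta_v$ is a positive constant and $m$ can be arbitrarily large. Put $h_m\equiv0$ and
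\[
h_v\equiv(\Delta_v-h_{v+1})/\beta\qquad(v=m-1,\ldots,\beta).
\]
Downward induction gives $0\le h_v\le\Delta_v/\beta<\Omega/(c\beta)$ for $v<m$. Thus $t_v\equiv x_v+h_v$ satisfies $v-\Omega\le c\beta t_v\le v$ and $\beta t_v-v=-t_{v+1}$. So $t_v\to-t_{v+1}$ for $\beta\le v<m$, and $t_m\to-y_m$. Since
\[
\frac13\le\frac{\beta-1}{\beta+1}\le t_\beta\le1,
\]
alternating the signs gives the required run from $V=t_\beta$.

\emph{Cases (b) and (c).} By~\eqref{eq:step}, the digit $v$ gives $t'\le y_v$. For any integer $k$, separating $v<k$ from $v\ge k$ and using symmetry shows that
\begin{equation}\label{eq:trap}
|t|\le q\ \text{ and }\ t\to t'\quad\Longrightarrow\quad|t'|\le\max(y_{k-1},\ \beta q-k).
\end{equation}
The sequence
\[
\Gamma_v\equiv y_v-\frac{v+1}{\beta-1}=\frac{(\beta-1)(\Omega-s)-(1-\beta s)(v+1)}{c(\beta-1)}
\]
is non-increasing. Case (b) is the case $y_{\beta-2}\le1$, that is, $\Gamma_{\beta-2}\le0$.

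In case (b), \eqref{eq:trap} with $(q,k)=(1,\beta-1)$ gives $|T_i|\le1$ for all $i$. With $(q,k)=(1,\beta)$ it then gives $|T_i|\le y_{\beta-1}$ for $i\ge1$. The value $t'=\min(1,y_{\beta-1})$ is attained from $V=(\beta-1+t')/\beta$, because $ct'-s(\beta-1)=\min(1-\beta s,\Omega)$ lies in $[0,\Omega]$.

In case (c) with $\beta s<1$, $m$ is the least integer with $\Gamma_m\le0$. So $m\ge\beta-1$ and $y_m>1$. Then \eqref{eq:trap} with $(q,k)=(y_m,m+1)$ gives $\theta\le y_m$.

We now reach $y_m$ whenever $m\ge\beta-1$ and $\Gamma_{m-1}>0$, which again settles $\beta s=1$. Given $t'\in(1,y_m]$, take the least $v\ge\beta-2$ with $y_v\ge t'$, and put $t\equiv(t'+v)/\beta>1/2$. Then $ct'-sv\le\Omega$. If $v=\beta-2$, then
\[
ct'-sv>1-(\beta-1)s>0\quad\text{and}\quad t'-t>1/\beta.
\]
Otherwise $t'>y_{v-1}$, and
\[
ct'-sv>\Omega-s\ge0\quad\text{and}\quad t'-t>(\beta-1)\Gamma_{v-1}/\beta\ge\Gamma_{m-1}/2.
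\]
In both cases $t\to t'$, and $t$ is smaller than $t'$ by at least a fixed positive amount. Starting from $y_m$, finitely many such backward steps lead to a point $V\in(1/2,1]$.

The digit formula follows as in Theorem~\ref{thm:exact}(b). Finally, $y_v$ is non-decreasing in $v$, and for $v\ge1$ it is non-decreasing in $s$. The index $m$ is non-decreasing in $s$: in (a) by inspection, and in (c) because $\Gamma_v$ is. The values in (c) exceed $1$, and so exceed those in (b).
\end{proof}

By the last assertion, the worst tail over an interval of $\sigma$, one-sided or not, occurs at an endpoint. For comparison, the Proxy Theorem gives $\max(\Omega+\beta s,\Omega/(1-\beta s))$. As $\sigma$ increases to $1/\beta$, the ratio of $\theta$ to this bound tends to $1-1/((\beta+1)\Omega)$, which is $1/3$ for $\beta=2$ and $\Omega=1/2$.

For $\beta=4$, $\Omega=1/2$ and $|\sigma|\le1/5$, the tail bound falls from $5/2$ to $7/4$, and the digit bound falls from $12$ to $8$. When $\beta s=1$ the bounds $\tau_i$ always diverge, but the tails are bounded in exactly one case: $\beta=2$, $\Omega=1/2$, $\sigma=-1/2$. This is radix-$2$ SRT division with divisor $1/2$.

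\section{DSM for Square Root}

The square root algorithm of~\cite{F} scales $V=\sqrt X$ into $[1/2,1]$ and uses an approximation $(1+\sigma)/\sqrt X$ to the reciprocal root. With $c\equiv1+\sigma$, its proxies are
\[
T_0^p=cT_0,\qquad T_i^p=c\left(1-\frac{T_i}{2VB_i}\right)T_i\quad(i\ge1).
\]
The window for $T_{i+1}$ therefore has radius $\Omega_{i+1}$ and center $Z_i-\delta_{i+1}$, where
\begin{equation}\label{eq:center}
Z_0=-\beta_1\sigma V,\qquad Z_i=\beta_{i+1}\left(-\sigma T_i+\frac{cT_i^2}{2VB_i}\right)\quad(i\ge1).
\end{equation}
Theorem~\ref{thm:lip} applies to these windows for any radices. The quadratic term in~\eqref{eq:center} is never negative, so a bias can offset part of it. A bound on $|\psi|$ cannot express this.

\begin{thm}\label{thm:sqrt}
Fix $\Omega\in[1/2,1)$, $\lambda\in[0,\Omega/2]$ and $\delta\in\reals$, and put $Q\equiv\Omega^2+2\lambda\Omega+3\lambda^2/4$. Let all radices equal $\beta$ and all tolerances equal $\Omega$. Let $\delta_2=\delta$, and let the other biases be zero. Take suprema over all runs with $V\in[1/2,1]$ and $|\sigma|\le\lambda/\beta$. As $\beta\to\infty$, both $\sup_{i\ge1}|T_i|$ and $\sup_{i\ge2}|v_i|/\beta$ converge to
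\[
\theta^*\equiv\max\left(\Omega+\lambda,\ \frac{\Omega}{1-\lambda},\ \Omega+Q-\delta,\ \Omega+\frac{\lambda^2}2+\delta\right).
\]
\end{thm}
\begin{proof}
Put $\ell\equiv-\beta\sigma$, so $|\ell|\le\lambda$. Then $|T_1|\le\Omega+\lambda V$ and $Z_1=\ell T_1+cT_1^2/(2V)$. The function
\[
\lambda(\Omega+\lambda V)+\frac{(\Omega+\lambda V)^2}{2V}=\frac{\Omega^2}{2V}+2\lambda\Omega+\frac{3\lambda^2V}2
\]
is convex in $V$. It equals $Q$ at $V=1/2$ and is at most $Q$ at $V=1$. This bounds $Z_1$ from above, and completing the square bounds it from below:
\begin{equation}\label{eq:Z1}
-\lambda^2/(2c)\le Z_1\le(1+\lambda/\beta)Q.
\end{equation}
For $i\ge2$, \eqref{eq:center} gives
\begin{equation}\label{eq:later}
|T_{i+1}|\le\lambda|T_i|+\Omega+2T_i^2/\beta.
\end{equation}
Fix $q>\theta^*$, so that $\lambda q+\Omega<q$. For large $\beta$, we have $|T_1|\le q$, and \eqref{eq:Z1} gives $|T_2|\le q$. Then \eqref{eq:later} gives $|T_i|\le q$ for all $i\ge1$.

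For the lower bound, fix $n$, a point $t_0\in(1/2,1)$, and $e_1,\ldots,e_n\in(-\Omega,\Omega)$. Define
\[
t_1\equiv\lambda t_0+e_1,\qquad t_2\equiv\lambda t_1+\frac{t_1^2}{2t_0}-\delta+e_2,\qquad t_{i+1}\equiv\lambda t_i+e_{i+1}\quad(i\ge2).
\]
Take $\sigma=-\lambda/\beta$, $v_{i+1}=\lfloor\beta t_i\rfloor$ and $T_n=t_n$. Work backwards by $T_i=(T_{i+1}+v_{i+1})/\beta$, and put $V=T_0$. As $\beta\to\infty$ we have $T_i\to t_i$, and so $T_{i+1}-Z_i+\delta_{i+1}\to e_{i+1}$. By Lemma~\ref{lem:run}, this is a run for large $\beta$.

Hence the lower limit of $\sup_{i\ge1}|T_i|$ is at least $|t_n|$. By continuity, this remains true for $t_0\in[1/2,1]$ and $|e_i|\le\Omega$. The four terms of $\theta^*$ come, in order, from these choices:
\begin{itemize}
\item $n=1$, $t_0=1$ and $e_1=\Omega$;
\item all $e_i=\Omega$, with $n\to\infty$;
\item $n=2$, $t_0=1/2$ and $e_1=e_2=\Omega$;
\item $n=2$, $t_0=1$, $e_1=-2\lambda$ and $e_2=-\Omega$.
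\end{itemize}
The assertion about digits follows from $v_{i+1}/\beta=T_i-T_{i+1}/\beta$.
\end{proof}

The bound of~\cite{F} on $|T_2|$ is at least $\Omega+Q$ for every $\beta$. A bias only increases that bound, since it has to be absorbed into $\Omega$. In Theorem~\ref{thm:sqrt}, the best bias is $\delta=Q/2-\lambda^2/4$. It makes the last two terms of $\theta^*$ equal to $\Omega+Q/2+\lambda^2/4$, and all four terms are then smaller than $\Omega+Q$. For $\Omega=5/8$ and $\lambda=1/4$, the limiting bound falls from $11/8$ to $65/64$.

\section{Application}

\lead{Exact digit bounds} Table~1 of~\cite{F} treats four unbiased designs with $|\sigma|\le2^{-9}$ and $\Omega=5/8$. A numerical search reported there came within four percent of the digit bounds. The next result closes that gap. It is proved in the appendix.

\begin{thm}\label{thm:table}
For these four designs, the maxima of $|v_1|,\ldots,|v_4|$ over all inputs, all $\sigma$ and all runs are those in the last column of Table~\ref{tab:digits}.
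\end{thm}

\begin{table}[ht]
\centering
\caption{Bounds on $|v_1|,\ldots,|v_4|$ for $|\sigma|\le2^{-9}$ and $\Omega=5/8$.}\label{tab:digits}
\small
\begin{tabular}{lllll}
\toprule
&Operation&Radices&Bounds of~\cite{F}&Exact maxima\\
\midrule
D1&Division&$2^7,2^7,2^7,2^7$&128, 112, 108, 107&128, 112, 108, 107\\
D2&Division&$2^7,2^5,2^7,2^7$&128, 28, 87, 102&128, 28, 87, 102\\
S1&Square root&$2^7,2^7,2^7,2^7$&128, 113, 177, 126&128, 113, \textbf{176}, \textbf{125}\\
S2&Square root&$2^7,2^5,2^7,2^7$&128, 28, 104, 109&128, 28, 104, \textbf{108}\\
\bottomrule
\end{tabular}
\end{table}

\lead{Square root with constant radix} In~\cite{F}, the on-the-fly condition for square root is obtained by reducing $\beta_2$. Without bias, a better table cannot replace that reduction. Indeed, take $\beta=128$, $\Omega=5/8$, $\sigma=0$ and $V=515/1024$. By~\eqref{eq:center} there is a run with tails $T_1=-5/8$, $T_2=1$ and $T_3=0$. Its digits are $65$, $-81$ and $128$.

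With bias, constant radix is possible. Take $|\sigma|\le2^{-10}$, so that $\lambda=1/8$, and take $\delta_2=1/4$. Then $|T_1|\le3/4$, and \eqref{eq:Z1} gives $-0.008\le Z_1\le0.560$. Hence $-0.883\le T_2\le0.935$. By~\eqref{eq:later}, $|T_i|\le0.935$ for all $i\ge1$. Therefore
\[
\forall i\ge2:\quad|v_i|\le\lfloor129\cdot0.935\rfloor=120<128.
\]
So one more bit of table accuracy, and the addition of $1/4$ before the second rounding, give the on-the-fly condition with radix $2^7$ at every step.

\section{Conclusion}

The bounds of Theorem~\ref{thm:exact} are attained, so they cannot be lowered without assuming more than the Proxy Theorem does. Further information about signs and biases can be recorded in the windows. For square root, this information changes the leading term of the worst case.

Theorem~\ref{thm:hard} concerns general windows. We do not know whether the exact worst case of the square root algorithm itself can be computed in time polynomial in $n$ and the radices. Unlike the proofs in~\cite{F}, ours have not been mechanically checked.

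\appendix
\section{Proof of Theorem~\ref{thm:table}}

\subsection{Runs that attain the bounds}

Each row below gives the sign of $\sigma=\pm2^{-9}$, the digits, and the last tail $T_n$. The earlier tails and $V=T_0$ are determined by $T_{i-1}=(T_i+v_i)/\beta_i$. In every row, $V$ is interior to the input range. The last column lists the selection errors $\beta_iT_{i-1}^p-v_i$ to five places. All are smaller than $5/8$ in modulus, so every row is a run.

\begin{center}
\footnotesize
\begin{tabular}{lclrl}
\toprule
&$\sigma$&Digits&$T_n$&Selection errors\\
\midrule
D1&$+$&$128,-112,108,-107$&$0.5$&$-.62016,\ .62014,\ -.62272,\ .29199$\\
D2&$+$&$128,-28,87,-102$&$0.5$&$-.60562,\ .62012,\ -.62460,\ .30176$\\
S1&$+$&$128,-113$&$1.22$&$-.62499,\ .61700$\\
S1&$+$&$65,-97,176$&$-0.9$&$-.62163,\ .62410,\ -.57260$\\
S1&$-$&$64,94,172,125$&$-0.2$&$.61848,\ .61767,\ .62308,\ -.44381$\\
S2&$+$&$128,-28$&$0.5$&$-.61105,\ .35317$\\
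S2&$+$&$68,-25,104$&$-0.7$&$-.62469,\ .62351,\ -.51765$\\
S2&$-$&$64,23,102,108$&$0$&$.61741,\ .62050,\ .62298,\ -.21111$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The three new upper bounds}

The other thirteen upper bounds are those of~\cite{F}. Put $w\equiv128V\in[64,128]$, $\ell\equiv-128\sigma\in[-1/4,1/4]$, $c\equiv1+\sigma$ and $x\equiv|T_1|$. Put $\kappa\equiv\beta_2/128$, which is $1$ for S1 and $1/4$ for S2. Then $|T_{i+1}-Z_i|\le5/8$, where
\[
Z_0=\frac{\ell w}{128},\qquad Z_1=\kappa\left(\ell T_1+\frac{64cx^2}{w}\right),\qquad Z_2=\ell T_2+\frac{cT_2^2}{2\kappa w}.
\]

\lead{Step 1} We show that $-0.66<T_2<5/8+3\kappa/4$.

Completing the square gives $Z_1\ge-\kappa\ell^2w/(256c)>-0.032$, which proves the lower bound. For the upper bound it suffices to show that $x/4+64.125x^2/w<3/4$. We have $x\le5/8+w/512$. Substituting this bound gives a convex function of $w$, which is below $0.7499$ at $w=64.24$ and below $0.61$ at $w=128$. If $w<64.24$, then $x<0.76$ and $T_1\in w+\ints$ force $x<0.24$, and the inequality again holds.

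For S1 it follows that
\[
|v_3|\le128.25\cdot1.375\cdot(1+1.375/2^{14})+5/8<177.
\]

\lead{Step 2} We show that $T_2\le y\equiv5/8+0.741\kappa$ when $\sigma<0$.

If $T_1\le0$, then $x\le5/8$ because $Z_0>0$, and so $Z_1<0.4\kappa$. Now let $T_1>0$. Then $w=v_1+x$ with $64\le v_1\le128$, and $x\le(320+v_1)/511$. Moreover $Z_1\le\kappa G$, where
\[
G\equiv x/4+64x^2/(v_1+x)
\]
is increasing in $x$. At $x=(320+v_1)/511$, the function $G$ is convex in $v_1$. It is below $0.7409$ at $v_1=65$ and below $0.61$ at $v_1=128$.

This leaves $v_1=64$. Suppose that $T_2>y$, and use Step~1 together with $T_2\in\beta_2x+\ints$. For S1 we get $\{128x\}\in(0.366,0.375)$, while $128x<96.2$. For S2 we get $\{32x\}\in(0.81,0.8125)$, while $32x<24.1$. In both cases $x<0.7452$. Hence $G<0.736$, which contradicts $T_2>y$.

\lead{Step 3} We bound $v_4$. If $\sigma<0$, then $|T_2|\le y$, so
\[
128c|T_3|\le(128-\ell)\bigl(5/8+\ell y+y^2/(128\kappa)\bigr).
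\]
The right side increases with $\ell\in[0,1/4]$. At $\ell=1/4$ it is below $125.34$ for S1 and below $108.35$ for S2. If $\sigma\ge0$, then $\ell\le0$, and Step~1 gives
\[
-5/8-(5/8+3\kappa/4)/4\le T_3\le5/8+0.165+0.021.
\]
So $128c|T_3|$ is below $124.25$ for S1 and below $106.21$ for S2. In all cases $|T_3|<1$ and $2VB_3\ge2^{19}$. Therefore
\[
|v_4|\le128c|T_3|(1+2^{-19})+5/8,
\]
which is less than $126$ for S1 and less than $109$ for S2.\qed

\end{document}
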